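# Bounce Rate Optimization Is Hard to Approximate Even with Extra Time and Extra Links

Claude

*Autonomous unpublished manuscript*

## Abstract

In bounce rate optimization, a site chooses $k$ of its $n$ pages to link to a new page, so as to maximize the expected length of a visit. Shao and Xue proved this NP-hard and proposed a greedy algorithm without a guarantee. We ask what guarantee any algorithm could have.

Our lower bounds hold on unweighted sites, where each page has two equally likely options and a link adds a third. There, ratio $2^{O(n)}$ is trivial and exhaustive search takes time $n^{k+O(1)}$. For every fixed $\varepsilon\in(0,1)$, we rule out ratio $2^{n^{1-\varepsilon}}$ in three settings:

- in time $g(k)n^{o(k)}$ with $k$ links, under the Exponential Time Hypothesis (ETH);
- in time $g(k)n^{O(1)}$ with $(2-\varepsilon)k$ links, unless FPT = W[1];
- in polynomial time with $2^{\log^{1-\varepsilon}n}k$ links, unless P = NP.

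The main construction also excludes a fixed-parameter $(2-\varepsilon)$-approximation for length-bounded cut, unless FPT = W[1]. Our hard sites have very long visits. When expected visits are bounded, we give a fixed-parameter approximation scheme for the number of page views.

## 1. Introduction

### 1.1. Application to content platforms

A platform that publishes a new page must decide which old pages should point to it. If the goal is for users to reach the new page, greedy selection attains a $1-1/e$ fraction of the optimum (Rosenfeld & Globerson, 2016). If the goal is for users to stay on the site, the objective is not even monotone, and (Shao & Xue, n.d.) leave the question of a guarantee open.

A platform facing NP-hardness has two natural remedies. Since $k$ is usually small, it can spend time exponential in $k$. It can also exceed its budget somewhat, while competing only with the best $k$ links. We show that, under standard assumptions, ratio $2^{n^{1-\varepsilon}}$ stays out of reach even with an arbitrary dependence on $k$ and almost twice the budget.

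### 1.2. Modeling links as cuts

A link can intercept a user who is on the way to an exit. A long visit then requires that all likely routes to the exit be intercepted, which resembles cutting all short paths in a graph.

We construct a cut problem with $k$ long paths, called lanes, each of which must be cut. The position of a cut names a vertex of a given graph. The lanes come in groups, and *any two* lanes of a group that are cut only once commit that group to a vertex. The committed vertices must form a clique. If there is no large clique, almost every lane has to be cut twice.

A second construction uses nonmonotonicity: intercepting users too early keeps them away from the most engaging part of the site.

### 1.3. Brief Outline

Sec. 2 reviews earlier work, and Sec. 3 defines the model. Sec. 4 proves the lower bounds. Sec. 5 gives an unconditional bad example for greedy and the approximation scheme. Sec. 6 states what remains open.

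## 2. Related Work

The closest work is (Shao & Xue, n.d.), whose reduction from vertex cover concerns exact optimization. For the related problem of raising PageRank with $k$ backlinks, exact optimization is W[1]-hard (Olsen, 2010).

Length-bounded cut asks for the fewest edges meeting every short $s$–$t$ path. It is NP-hard to approximate within 1.1377 (Baier et al., 2010). In (Lee, 2017), every constant ratio is excluded in polynomial time under the Unique Games Conjecture; see (Xie, 2026) for an account of a recently announced proof of that conjecture. Lee's instances have a constant length bound, so branching solves them in fixed-parameter time.

With the cut size as the only parameter, the exact problem is W[1]-hard (Golovach & Thilikos, 2011). The idea of encoding a vertex by the position of a cut, with lengths that depend on the position, is used in (Dvořák & Knop, 2018; Bentert et al., 2022). We borrow it. Our addition is the redundancy between lanes that produces a gap approaching 2. We know of no earlier constant-factor lower bound for fixed-parameter algorithms for this problem.

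Our second reduction forces a solution to keep one route open and pay for the side exits along it. That idea appears in connectivity-preserving cuts (Duan & Xu, 2014) and secluded paths (Chechik et al., 2017). Turning lengths into exponentially small probabilities is standard, and our loops are the textbook digraphs with exponential hitting time.

We use four published results. Here $G$ has $N$ vertices and clique number $\omega(G)$, the function $g$ is any computable function, and $\eta\in(0,1)$ is fixed. Logarithms are in base 2.

- **(R1)** Under ETH, deciding whether $\omega(G)\ge K$ is impossible in time $g(K)N^{o(K)}$ (Chen et al., 2006).
- **(R2)** Unless FPT = W[1], distinguishing $\omega(G)\ge K$ from $\omega(G)<\eta K$ is impossible in time $g(K)N^{O(1)}$ (Lin, 2021).
- **(R3)** Under Gap-ETH, the same distinction is impossible in time $g(K)N^{o(K)}$ (Chalermsook et al., 2017).
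- **(R4)** Given an AND of ORs of ANDs of unnegated variables, with $M$ variable occurrences, and an integer $1\le\tau\le M$, it is NP-hard to distinguish whether $\tau$ true variables suffice to satisfy it or more than $\tau2^{\log^{1-\eta}M}$ are needed (Dinur & Safra, 2004).

## 3. Problem Formulation

There are $n$ old pages and a new page $\sigma$. Given $S\subseteq[n]$, old page $i$ uses the transition row $q_i$ if $i\in S$, and $\bar q_i$ otherwise. The row of $\sigma$ is fixed. Rows sum to at most one, and the missing mass is the probability of leaving. For old pages $i,j$, the model of (Shao & Xue, n.d.) requires

$$\bar q_{i\sigma}=0,\qquad q_{ij}\le\bar q_{ij},\qquad \sum_{u}q_{iu}\ge\sum_{u}\bar q_{iu}.$$

Let $\rho_S$ be the resulting matrix and $\pi$ the initial distribution. The objective $\ell(S)$ is the expected number of transitions, and $v(S)=1+\ell(S)$ is the expected number of page views. Both can be computed exactly in polynomial time.

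A deterministic algorithm has *ratio $\alpha$ with $b$ links* if it always returns $S$ with

$$|S|\le b,\qquad \ell(S)\ge\frac1\alpha\max_{|S^*|\le k}\ell(S^*).$$

We call a site *uniform* if it has the following form.

1. Each old page has two options, possibly equal. An option is an old page or the exit.
2. A linked page has $\sigma$ as a third option. Users choose among the options uniformly.
3. Visits begin at an old *home page*, and $\sigma$ always leads there.
4. The exit is reachable from every page.

Uniform sites satisfy the three constraints above. From any page, a user leaves within $n+1$ views with probability at least $3^{-n}$. Therefore

$$v(S)\le(n+1)3^n, \tag{1}$$

and the same bound holds from every starting page. Linking only the home page gives $\ell\ge1/3$, so ratio $2^{O(n)}$ is trivial.

## 4. Theoretical Results

### 4.1. A Gap for Cutting Short Paths

A *network* is an acyclic digraph with a source $s$, a sink $t$ and nonnegative integer arc lengths. Some arcs of length zero are designated *gates*. An *$L$-cut* is a set of gates that meets every $s$–$t$ path of length less than $L$.

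**Lemma 1.** *Given a graph $G$ on $[N]$ and integers $K,c\ge2$, put $k=cK$ and $L=4N(k+1)$. In time polynomial in $k$ and $N$, we can build a network with lengths at most $L$ such that:*

1. *if $\omega(G)\ge K$, there is an $L$-cut of size $k$;*
2. *every $L$-cut has size at least $2k-K-(c-1)\omega(G)$.*

*Proof.* Put $B=2N$, $a_i=2iB$ and $b_i=a_i+B$, so that $L=b_k+B$.

For each $i\in[k]$, create a *lane* with vertices $(i,0),\dots,(i,N)$. Its gate number $x\in[N]$ is the arc $(i,x-1)\to(i,x)$. Divide the lanes into $K$ groups of $c$ consecutive lanes. Add the following arcs, none of which is a gate. A vertex of $G$ counts as nonadjacent to itself.

| Type | Arc | Length | Present for |
|---|---|---|---|
| 1 | $s\to(i,0)$ | $a_i+N$ | all $i$ |
| 1 | $(i,N)\to t$ | $L-b_i$ | all $i$ |
| 2 | $s\to(i,x)$ | $b_i+x$ | all $i$ and $x\in[N]$ |
| 2 | $(i,x-1)\to t$ | $L-a_i-x$ | all $i$ and $x\in[N]$ |
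| 3 | $(i,N)\to(j,0)$ | $a_j-b_i$ | $i<j$ in one group |
| 4 | $(i,p)\to(j,p)$ | $a_j-a_i$ | $i<j$ in one group, $0\le p\le N$ |
| 5 | $(i,x-1)\to(j,y)$ | $(b_j+y)-(a_i+x)-1$ | $i<j$ in different groups, $x,y$ nonadjacent |

These lengths lie in $[1,L]$. Arcs between lanes increase the lane number, so the digraph is acyclic.

*Part 1.* Assign the vertices of a $K$-clique to the groups, and let $x_i$ be the vertex assigned to the group of lane $i$. Delete gate $x_i$ from lane $i$. Define $\phi(s)=0$, $\phi(t)=L$ and

$$\phi(i,p)=\begin{cases}a_i+x_i&p<x_i,\\ b_i+x_i&p\ge x_i.\end{cases}$$

It suffices to show that along each remaining arc, $\phi$ increases by at most the arc's length.

The increase is zero on the remaining gates. For type 1, use $1\le x_i\le N$. For types 3 and 4, the increase equals the length because $x_i=x_j$. Since $B>N$, every $x\in[N]$ satisfies

$$\phi(i,x)\le b_i+x,\qquad \phi(i,x-1)\ge a_i+x,$$

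and each inequality is strict unless $x=x_i$. This handles type 2. It also bounds the increase on a type 5 arc by $(b_j+y)-(a_i+x)$, with equality only if $(x,y)=(x_i,x_j)$. Equality is impossible because $x_i$ and $x_j$ are adjacent. By integrality, the increase is at most the length.

*Part 2.* Let $C$ be an $L$-cut. Traversing a whole lane between its type 1 arcs gives a path of length $L+N-B<L$. Hence $C$ meets every lane.

Call lane $i$ *single* if $C$ contains exactly one of its gates, and let $x_i$ be that gate's number. At least $2k-|C|$ lanes are single. Below, $\leadsto$ denotes travel along a lane.

Two single lanes $i<j$ in one group must have $x_i=x_j$:

- If $x_i<x_j$, the path
$$s\to(i,x_i)\leadsto(i,N)\to(j,0)\leadsto(j,x_j-1)\to t$$
avoids $C$ and has length $L+x_i-x_j<L$.
- If $x_i>x_j$, the path
$$s\to(i,0)\leadsto(i,x_j)\to(j,x_j)\leadsto(j,N)\to t$$
avoids $C$ and has length $L+N-B<L$.

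Call a group *committed* if it has at least two single lanes. Their common gate number is its *value*.

Take two committed groups. Let the first have value $x$ and single lanes $i'<i$, and let the second have value $y$ and single lanes $j<j'$. If $x$ and $y$ are nonadjacent, then the path

$$\begin{aligned}s&\to(i',x)\leadsto(i',N)\to(i,0)\leadsto(i,x-1)\\&\to(j,y)\leadsto(j,N)\to(j',0)\leadsto(j',y-1)\to t\end{aligned}$$

avoids $C$. Its accumulated length is $a_i+x$ at $(i,x-1)$, then $b_j+y-1$ at $(j,y)$, then $a_{j'}+y-1$ at $(j',0)$, and finally $L-1$. This is a contradiction.

The values of the committed groups are therefore distinct and form a clique. So at most $\omega(G)$ groups are committed, and at most $K+(c-1)\omega(G)$ lanes are single. Comparing the two counts proves the claim. □

**Corollary 2.** *Fix $\varepsilon\in(0,1)$ and assume FPT ≠ W[1]. Given an undirected unweighted graph on $n$ vertices, terminals $s,t$, a length bound and $k$, no algorithm running in time $g(k)n^{O(1)}$ distinguishes whether $k$ edges suffice to meet all $s$–$t$ paths below the bound or more than $(2-\varepsilon)k$ are needed.*

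*Proof.* Take $c=\lceil2/\varepsilon\rceil$ in Lemma 1. Then

$$\omega(G)<\varepsilon K/2\quad\Longrightarrow\quad\text{every $L$-cut has more than }(2-\varepsilon)k\text{ gates}. \tag{2}$$

Put $W=kN+1$. Make each gate a single edge. Replace every other arc, of length $\lambda$, by $2k$ internally disjoint paths of $W\lambda$ edges. Use the bound $WL$.

In Part 1 of the lemma, $\phi$ never decreases along an arc. Its absolute change along a remaining arc is thus at most the arc's length. If $\omega(G)\ge K$, deleting the same $k$ gates therefore leaves no undirected $s$–$t$ path with fewer than $WL$ edges.

Conversely, deleting fewer than $2k$ edges leaves a copy of each non-gate arc intact. A network path of length at most $L-1$ uses at most $W(L-1)+kN<WL$ edges. So the gates in any solution of size below $2k$ form an $L$-cut. Now apply (2) and (R2). □

### 4.2. From Networks to Uniform Sites

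#### 4.2.1. Rounds, Ladders and Loops

A *round* starts with a view of the home page. It ends when the user leaves or is about to view the home page again. Let $A(S)\ge1$ be the expected number of views in a round, and let $D(S)$ be the probability that the round ends at the exit. Since $v=A+(1-D)v$,

$$v(S)=A(S)/D(S). \tag{3}$$

We use two kinds of block, each a sequence of $m$ pages. The first option of each page is the next page, or the block's successor in the case of the last page.

- In a *ladder*, every second option is the home page.
- In a *loop*, every second option is the first page of that loop.

A user *crosses* a block by reaching its successor in the same round. A ladder with $j$ linked pages is crossed with probability $2^{-m}(2/3)^j$.

**Lemma 3.** *Consider a user entering a loop of $m$ pages.*

1. *With no links in the loop, the user crosses it with probability one, after at least $2^m$ views in expectation.*
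2. *With only its first page linked, the user crosses it with probability at most $2^{1-m}$.*
3. *With any links, each of its pages is viewed at most $2^m$ times in expectation before the user leaves the loop.*

*Proof.* Each view of the first page starts an attempt, which views every page at most once. Without links, an attempt succeeds with probability $2^{-m}$, so the expected number of attempts is $2^m$. This gives claim 1.

A linked page diverts the user with probability $1/3$ and otherwise behaves as an unlinked page. Links can therefore only truncate the stay, which gives claim 3.

In claim 2, each attempt is diverted with probability $1/3$ and succeeds with probability $2^{1-m}/3$. The crossing probability is at most the second number divided by the first. □

#### 4.2.2. The Site of a Network

Take a network with $E$ arcs and positive integers $T,m$. Replace each gate by a loop of $m$ pages. Replace each other arc, of length $\lambda$, by a ladder of $T\lambda$ pages, which is empty if $\lambda=0$.

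The vertex $t$ becomes the exit. Every other vertex becomes a *menu*, which is a list with one page for each outgoing arc. The first option of that page enters the arc's block. Its second option is the next page of the menu, or the home page if the menu is finished. Each block leads to the start of the menu at the head of its arc, or to the exit if the head is $t$.

Within a round, each loop is entered at most once and each other page is viewed at most once. Two estimates hold for a user arriving at $s$.

**Upper estimate.** Suppose that the links are exactly the first pages of the loops in an $L$-cut. Then the user exits in this round with probability at most

$$\max\{2^{-TL},\,2^{1-m}\}. \tag{4}$$

Indeed, the probability of following an $s$–$t$ path is the product of a menu factor and a crossing factor. The menu factors sum to at most one over all paths. Each crossing factor is at most (4), because the path has length at least $L$ or contains a linked loop.

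**Lower estimate.** For any $S$, a path from $s$ of length $\lambda$ whose loops contain no links is followed with probability at least

$$2^{-E-T\lambda}(2/3)^j, \tag{5}$$

where $j$ is the number of linked pages on it. This holds because there are only $E$ menu pages.

### 4.3. Hardness with Extra Time

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and a computable function $g$. On uniform sites, no algorithm has ratio $2^{n^{1-\varepsilon}}$ in any of the following settings:*

1. *with $k$ links in time $g(k)n^{o(k)}$, assuming ETH;*
2. *with $(2-\varepsilon)k$ links in time $g(k)n^{O(1)}$, assuming FPT ≠ W[1];*
3. *with $(2-\varepsilon)k$ links in time $g(k)n^{o(k)}$, assuming Gap-ETH.*

*Proof.* For statement 1, start from (R1) and apply Lemma 1 with $c=2$. If $\omega(G)<K$, every $L$-cut has at least $k+1$ gates. For statements 2 and 3, start from (R2) or (R3) with $\eta=\varepsilon/2$, and use (2).

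In each case, let $b\le2k$ be the number of links allowed. A yes-instance has an $L$-cut of size $k$, and a no-instance has none of size at most $b$.

Build the site of this network with $m=TL+1$. Both options of the home page enter one further ladder of $m$ pages, which leads to $s$. The site is uniform, and $n\le PT$ for $P=4EL$.

A round crosses the entrance ladder with probability at most $2^{-m}$. By Lemma 3, every page is therefore viewed at most once per round in expectation. Thus $A(S)\le n+1$ for every $S$.

In a yes-instance, link the first page of each loop in the cut, and call this set $S^*$. By (4), $D(S^*)\le2^{-m-TL}$. By (3),

$$\ell(S^*)\ge2^{m+TL-1}.$$

In a no-instance, take any $S$ with $|S|\le b$. At most $b$ loops contain a link, so some $s$–$t$ path of length at most $L-1$ avoids all of them. Apply (5), also counting the links on the home page and the entrance ladder:

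$$D(S)\ge2^{-m-E-T(L-1)-|S|}.$$

Since $|S|\le2k\le2E$,

$$\ell(S)\le(n+1)\,2^{m+TL-T+3E}.$$

The logarithm of the gap between the two cases is at least $T-O(P+\log n)$. Choose

$$T=P^{\lceil2/\varepsilon\rceil}. \tag{6}$$

Then $P\le T^{\varepsilon/2}$, and $n^{1-\varepsilon}\le(PT)^{1-\varepsilon}\le T^{1-\varepsilon/2}$. For all large $P$, the gap is at least $2^{T/2}>2^{n^{1-\varepsilon}}$. Smaller instances can be solved directly.

Evaluating the algorithm's output thus decides the clique instance. Because $k=O(K)$ and $n=(KN)^{O(1)}$, the stated running times contradict (R1), (R2) and (R3), respectively. □

Exhaustive search is exact in time $n^{k+O(1)}$, and (1) gives ratio $2^{O(n)}$ with no search. Under ETH, neither exponent can be substantially lowered without paying the other.

### 4.4. Hardness with Many Extra Links

For polynomial-time algorithms, nonmonotonicity allows a much larger gap in the budget.

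**Theorem 5.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm on uniform sites has ratio $2^{n^{1-\varepsilon}}$ with $2^{\log^{1-\varepsilon}n}k$ links.*

*Proof.* Take an instance of (R4) with $\eta=\varepsilon/2$. Call its $J$ disjunctions *clauses* and its inner conjunctions *terms*. Let $R\le M$ be the number of terms, counted separately in each clause.

Create vertices $s=u_1,u_2,\dots,u_{J+1}$ and $t$, one vertex for each term, and $R$ copies of each variable. Add these arcs:

1. for each term $o$ of clause $j$, a gate $u_j\to o$ and an ordinary arc $o\to u_{j+1}$ of length zero;
2. ordinary arcs of length zero from each term to all copies of its variables;
3. a gate from each variable copy to $t$;
4. an arc $s\to t$ of length one.

Build the site with $m=T$, except that $u_{J+1}$ becomes a *long loop* of $2T$ pages whose successor is the home page. Both options of the home page lead to $s$. The site is uniform.

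We have $E\le5M^2$ and $n\le PT$ for $P=20M^3$. Choose $T$ by (6), and put $k=(\tau+1)R$ and $\beta=2^{\log^{1-\varepsilon}n}$. Since $n=M^{O(1)}$, all large $M$ satisfy

$$2\beta\le2^{\log^{1-\eta}M}\le M,\qquad \beta k\le M^3.$$

*Yes-instances.* Fix a satisfying assignment with at most $\tau$ true variables, and choose one satisfied term in each clause. Take the gates of all unchosen terms and of all copies of true variables. Let $S^*$ consist of the first pages of their loops, so $|S^*|\le k$.

These gates form a 1-cut, so $D(S^*)\le2^{1-T}$ by (4). The route through the chosen terms contains no link. By (5), it reaches the long loop with probability at least $2^{-E}$. Hence $A(S^*)\ge2^{2T-E}$, and

$$v(S^*)\ge2^{3T-E-1}.$$

*No-instances.* Let $|S|\le\beta k$. Declare a variable true if the loop of every one of its copies contains a link. At most $\beta k/R\le2\beta\tau$ variables are true, so some clause is false. Every term of that clause has an arc to a copy whose loop contains no link.

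Let $p$ be the probability that a round reaches a term of this clause. From there, the user exits through such a copy with probability at least $3^{-E}$. The direct arc $s\to t$ is also available. Thus

$$D(S)\ge\max\{p\,3^{-E},\ 2^{-T-E-|S|}\}.$$

Every route to the long loop passes through a term of the false clause. By Lemma 3,

$$A(S)\le(n+1)\left(2^T+p\,2^{2T}\right).$$

Combining these bounds gives

$$v(S)\le(n+1)\,2^{2T}\left(2^{E+|S|}+3^E\right).$$

The logarithm of the gap in $\ell=v-1$ is again at least $T-O(P+\log n)$. By (6), the gap exceeds $2^{n^{1-\varepsilon}}$ for large $M$. The algorithm would therefore decide (R4). □

## 5. The Algorithms

### 5.1. Greedy updates

The algorithm of (Shao & Xue, n.d.) repeatedly adds the best single link, stopping early if every remaining link hurts. Its failure needs no complexity assumption.

**Example.** *There are uniform sites with $n=6m+4$ pages on which greedy, with any budget up to $m$, is worse than the best four links by a factor $2^{\Omega(n)}$.*

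Let both options of the home page enter a ladder of $2m$ pages. It leads to a binary tree of three pages, whose four outgoing options enter four loops of $m$ pages each. Every loop leads to the exit. Linking the first pages of the four loops gives $v\ge2^{3m-1}$.

Let $Z$ consist of the home page, the ladder and the root of the tree. Suppose greedy has chosen $S\subseteq Z$ with $|S|<m$. A round passes the first half of the ladder with probability at most $2^{-m}$. It then has at most $m+4$ further views in expectation, whatever the links. So a link beyond that point changes $A\ge1$ by $o(1)$.

Some page in the second half of the ladder is unlinked. Linking it multiplies $D$ by $2/3$, and hence $v$ by $3/2-o(1)$. Linking a page outside $Z$ multiplies $D$ by at least $3/4$, and hence $v$ by at most $4/3+o(1)$. For large $m$, greedy therefore stays inside $Z$. Its output satisfies

$$v\le(n+1)\,2^{2m}(3/2)^m,$$

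which is worse by a factor of at least $(4/3)^m/(2n+2)$.

### 5.2. Bounded search

The visits in Theorem 4 are very long. A standard branching argument shows that they cannot be bounded. It applies to the whole model, including nonuniform sites.

**Theorem 6.** *Suppose we are given a bound $H$ on the expected number of page views, valid from every page and for every set of at most $k$ links. Algorithm 1 finds at most $k$ links whose value $v$ is within a factor $1+\varepsilon$ of the optimum. It solves at most $(1+kH/\varepsilon)^k$ linear systems.*

**Algorithm 1** Bounded search, called with $S=\emptyset$

```
function Search(S)
    d ← πᵀ(I − ρ_S)⁻¹
    v(S) ← sum of the entries of d
    best ← S
    if |S| < k then
        for i ∈ [n] ∖ S with d_i ≥ ε·v(S)/(kH) do
            best ← the better of best and Search(S ∪ {i})
        end for
    end if
    return best
end function
```

*Proof.* The entries of $d$ are nonnegative and sum to $v(S)$, so each call has at most $kH/\varepsilon$ children. This bounds the number of calls.

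Let $S^*$ be optimal, and suppose the search has reached $S\subseteq S^*$. The entries of $w=(I-\rho_{S^*})^{-1}\mathbf 1$ lie in $[0,H]$. The resolvent identity gives

$$v(S^*)-v(S)=\sum_{i\in S^*\setminus S}d_i\,(q_i-\bar q_i)\cdot w\le H\sum_{i\in S^*\setminus S}d_i.$$

If $v(S^*)>(1+\varepsilon)v(S)$, some $i\in S^*\setminus S$ passes the test, and the search reaches a larger subset of $S^*$. This can happen at most $k$ times. □

On uniform sites, (1) allows $\log H=O(n)$. Under ETH, Theorem 4 therefore excludes running time $g(k)(\log H)^{o(k)}n^{O(1)}$ for any constant ratio.

## 6. Conclusions

On uniform sites, reaching the new page has a greedy $1-1/e$ guarantee. Under the stated assumptions, keeping users on the same sites admits almost no guarantee. Fixed-parameter time with nearly twice the budget does not reach ratio $2^{n^{1-\varepsilon}}$, and neither does polynomial time with $2^{\log^{1-\varepsilon}n}$ times the budget.

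Two gaps remain. We have not shown that the factor 2 in Corollary 2 and Theorem 4 is the largest possible. We also do not know whether the best running time for a constant ratio grows like $H^{\Theta(k)}$, like $(\log H)^{\Theta(k)}$, or in between.

## References

Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H., and Skutella, M. Length-bounded cuts and flows. *ACM Transactions on Algorithms*, 7(1), 2010.

Bentert, M., Heeger, K., and Knop, D. Length-bounded cuts: Proper interval graphs and structural parameters. *Journal of Computer and System Sciences*, 126, 2022.

Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., and Trevisan, L. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS*, 2017.

Chechik, S., Johnson, M. P., Parter, M., and Peleg, D. Secluded connectivity problems. *Algorithmica*, 79, 2017.

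Chen, J., Huang, X., Kanj, I. A., and Xia, G. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8), 2006.

Dinur, I. and Safra, S. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.

Duan, Q. and Xu, J. On the connectivity preserving minimum cut problem. *Journal of Computer and System Sciences*, 80(4), 2014.

Dvořák, P. and Knop, D. Parameterized complexity of length-bounded cuts and multicuts. *Algorithmica*, 80, 2018.

Golovach, P. A. and Thilikos, D. M. Paths of bounded length and their cuts: Parameterized complexity and algorithms. *Discrete Optimization*, 8(1), 2011.

Lee, E. Improved hardness for cut, interdiction, and firefighter problems. In *ICALP*, 2017. arXiv:1607.05133.

Lin, B. Constant approximating $k$-clique is W[1]-hard. In *STOC*, 2021.

Olsen, M. Maximizing PageRank with new backlinks. In *CIAC*, 2010.

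Rosenfeld, N. and Globerson, A. Optimal tagging with Markov chain optimization. In *Advances in Neural Information Processing Systems*, 2016.

Shao, S. and Xue, J. Bounce rate optimization with Markov traffic models. Manuscript, Columbia University, n.d.

Xie, Y. What the machine invented: Mining new mathematical instruments from OpenAI's October 2026 release of AI-generated mathematics. arXiv:2610.17090, 2026.
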